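\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\vn}{v_{\mathrm{near}}}
\newcommand{\vm}{v_{\mathrm{mid}}}
\newcommand{\vf}{v_{\mathrm{far}}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}

\title{Robust Covariance Estimation Is Intractable\\ Under Any Finite Number of Moment Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
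\maketitle

\begin{abstract}
We prove that moment bounds alone do not allow a covariance matrix to be estimated robustly in polynomial time. Fix any integer $p$, any corruption rate $\tau>0$, and any factor $\kappa$. Consider $d$-dimensional distributions whose first $p$ moments, in every direction, are arbitrarily close to those of a Gaussian. Assuming the Exponential Time Hypothesis, no polynomial-time algorithm approximates the covariance of every such distribution to within a spectral factor $\kappa$ from $\tau$-contaminated samples, whatever polynomial number of samples it takes. For small $\tau$, the task is solvable from $O(d)$ samples without a time limit, and in polynomial time if all moments are subgaussian. The lower bound also applies to uncorrupted data, where it rules out efficient covariance estimators with subgaussian confidence bounds.

Earlier reductions, which assume the Small-Set Expansion Hypothesis or the Exponential Time Hypothesis, show that moment bounds are hard to \emph{certify}. Hardness of \emph{estimation} requires more: deleting one small set of outliers must repair every direction at once. We achieve this with a sampler that examines a tensor encoding of a satisfying assignment at many widely separated scales, so that each direction can misbehave at only one of them.
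\end{abstract}

\section{Introduction}

We ask several things of a high-dimensional estimator. Its error should be small relative to the spread of the data in each direction, it should tolerate outliers, and it should fail only with very small probability. When the data are sensitive it should also be differentially private, a requirement closely tied to the other three. For many tasks, estimators that meet these demands are known under weak assumptions, but they take exponential time. Their efficient counterparts assume more about the data. This paper shows that, for the covariance, stronger assumptions are unavoidable.

\mypar{Background: Covariance-Aware Estimation.}
Brown, Gaboardi, Smith, Ullman, and Zakynthinou~\cite{BGSUZ21} studied private estimation of a mean in the Mahalanobis norm of an unknown covariance $\Sigma$. They identified the costly step of earlier approaches as finding a matrix $A$ with
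\begin{equation}\label{eq:goal}
A\preceq\Sigma\preceq\kappa A
\end{equation}
for a constant $\kappa$, and they gave two estimators that avoid releasing such a matrix. One of these tolerates a constant fraction of corruptions, and its sample size depends only additively on $\log(1/\beta)$, where $\beta$ is the failure probability. They asked whether their guarantees can be obtained efficiently, and how far the Gaussian assumption can be weakened. Efficient private estimators followed~\cite{BHS23,KDH23}. These compute, internally, a stable matrix satisfying~\eqref{eq:goal}. It is therefore natural to ask for which distributions~\eqref{eq:goal} can be achieved efficiently in the presence of corruptions, or with very high confidence.

\mypar{Moments and Certificates.}
Statistically, a few moments suffice. Suppose that the $L_p$ norm of each one-dimensional projection is within a constant factor of its standard deviation, for some $p>4$. From $n$ samples with a $\tau$ fraction corrupted, one can then find $\hat\Sigma$ with
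\begin{equation}\label{eq:rate}
\|\hat\Sigma-\Sigma\|_2\lesssim\|\Sigma\|_2\left(\sqrt{\frac{d+\log(1/\beta)}{n}}+\tau^{1-2/p}\right)
\end{equation}
with probability $1-\beta$~\cite{AZ22,OR24}; see also~\cite{MZ20}. None of these estimators is known to be efficient.

Polynomial-time robust estimators require the moment bound to have a low-degree sum-of-squares proof~\cite{KSS18}. Such proofs exist for all subgaussian distributions~\cite{DHPT25a}, but that theorem uses bounds on moments of unbounded order. It has been unclear whether some other algorithm could use a finite number of moments directly.

\mypar{Our Work: No Finite Number of Moments Suffices.}
Call a distribution \emph{$(p,\gamma)$-near-Gaussian} if it is symmetric about the origin and, for all $v$ and all $2\le k\le p$,
\begin{equation}\label{eq:near}
\|\langle x,v\rangle\|_{L_k}\le(1+\gamma)\,\|g\|_{L_k}\sqrt{v^T\Sigma v},\qquad g\sim\cN(0,1).
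\end{equation}
Our only hardness assumption is the Exponential Time Hypothesis (ETH) for randomized algorithms.

\begin{thm}[Informal]\label{thm:intro-robust}
Assume ETH, and fix any $p,\kappa$ and any $\gamma,\tau>0$. No algorithm running in time $\mathrm{poly}(d)$ achieves~\eqref{eq:goal} for all $(p,\gamma)$-near-Gaussian distributions from $\tau$-contaminated samples. Nor does any achieve $\|\hat\Sigma-\Sigma\|_2\le0.49\|\Sigma\|_2$. Both statements hold even if $\Sigma$ has condition number $O(\kappa)$ and the outliers are drawn independently from a fixed distribution.
\end{thm}

Theorem~\ref{thm:robust} is the precise version. The constant $0.49$ should be compared with the error $\frac12\|\Sigma\|_2$ of the matrix $\frac12\|\Sigma\|_2\id$, which says nothing about the shape of $\Sigma$.

The theorem gives a computational counterpart to the separation between means and covariances in~\cite{BGSUZ21}. For translates of the same distributions, the mean can be estimated in polynomial time to Mahalanobis error $O(\sqrt{\kappa\tau})$~\cite{DKKLMS17}, even privately~\cite{HKM22}. This error vanishes as $\tau\to0$, while the covariance stays out of reach for every $\tau>0$.

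\mypar{Uncorrupted Data.}
High confidence is an obstacle by itself.

\begin{thm}[Informal]\label{thm:intro-clean}
Assume ETH, and fix any $p,\kappa$ and $\gamma>0$. No polynomial-time algorithm achieves either goal of Theorem~\ref{thm:intro-robust} with probability $1-\beta$, for all $\beta$, from $\mathrm{poly}(d)+O(\log(1/\beta))$ uncorrupted samples.
\end{thm}

Theorem~\ref{thm:clean} is the precise version. Thus~\eqref{eq:rate} cannot be attained efficiently even at $\tau=0$, in contrast with the analogous rate for the mean~\cite{Hop20}. Both theorems cover all algorithms, so they apply to private estimators with any privacy parameters.

\mypar{What We Do Not Prove.}
Our hard distributions are symmetric, so they give no lower bound for estimating the mean. In particular, we do not settle the mean-estimation question of Hopkins and Li~\cite[Question~1.4]{HL19} or the Gaussian question of~\cite{BGSUZ21}. The construction also does not reach subexponential distributions.

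\subsection{Techniques}

\mypar{From Certification to Estimation.}
Encode a satisfying assignment of a formula on $N$ variables as a unit vector $\psi$, and take $K$ slightly smaller than $N$. Following work on unentangled quantum proofs~\cite{ABDFS09,CD10}, one can write down a space $V$ of order-$K$ tensors that contains $\psi^{\otimes K}$ and is almost orthogonal to $u^{\otimes K}$ whenever $u$ is far from $\psi$. A product of independent Gaussian vectors has a heavy-tailed inner product with a product tensor, and a light-tailed one with a highly entangled tensor. This is the idea behind the hardness of computing fourth moments~\cite{HM13,BBHKSZ12}.

It does not yet give hardness of estimation. An estimator is only required to work when deleting a few outliers leaves bounded moments in \emph{every} direction. Our space $V$ also contains tensors that look locally like $u^{\otimes K}$, for many vectors $u$ close to $\psi$. Each has its own heavy tail, caused by its own set of samples, and we cannot delete all these sets. Hopkins and Li~\cite{HL19} met a similar obstacle and assumed a uniqueness property to get past it.

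\mypar{Many Scales.}
Our sampler examines only $\ell$ blocks of $j$ tensor factors, for a random scale $j$. Suppose a fraction $\xi$ of the factors of $v\in V$ are orthogonal to $\psi$. There are three cases.
\begin{itemize}
\item If $\xi\ll1/j$, the blocks see only $\psi$. The heavy tail of $v$ then comes from the same samples as that of $\psi^{\otimes K}$, and we declare these samples to be the outliers.
\item If $\xi\gg j^{-1/4}$, we prove that the constraints defining $V$ force the blocks to be highly entangled with the remaining factors. Then $v$ has light tails.
\item In between, we have only a crude moment bound, but it does not depend on $j$.
\end{itemize}
We choose $j$ among $R$ scales whose intermediate ranges are disjoint. Every direction then falls in the third case with probability about $1/R$, and a large constant $R$ cancels the crude bound. The second case needs formulas that detect every deviation from the satisfying assignment, including small ones. We construct these with nearly linear size.

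\subsection{Additional Related Work}

\mypar{Reductions.}
The closest work is~\cite{HL19}. It shows that certifying moment bounds is hard under the Small-Set Expansion Hypothesis, extending~\cite{BBHKSZ12}. Its hardness result for estimation concerns the mean of resilient distributions and needs a nonstandard variant of that hypothesis. Hardt and Moitra~\cite{HaM13} reduce small-set expansion to robust subspace recovery, with no moment condition on the inliers.

\mypar{Restricted Models.}
For Gaussian data, statistical-query, sum-of-squares, and low-degree lower bounds indicate that efficient robust covariance estimation needs about $d^2$ samples~\cite{DKS17,DKPP24,DHPT25b}. There is also low-degree evidence of a gap for heavy-tailed covariance estimation~\cite{CHKRT20}. For constant accuracy, these are polynomial gaps against particular classes of algorithms. Our bounds concern a larger family of distributions, and they hold for all algorithms and all polynomial sample sizes.

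\mypar{Borrowed Tools.}
The constraints defining $V$ are the uniformity and consistency tests of Chen and Drucker~\cite{CD10}. The proof of Lemma~\ref{lem:mixed} uses monogamy of entanglement, localization to a low-dimensional space as in~\cite{LNR14}, and the postselection technique~\cite{CKR09}. No quantum background is needed to read it. Our rigid formulas are a form of strong PCP~\cite{DGG19,Par21} with weak soundness and nearly linear length, built with the methods of~\cite{BFLS91}.

\subsection{Organization}
Section~\ref{sec:prelim} collects definitions and standard facts. Section~\ref{sec:sampler} presents the sampler and analyzes it. Section~\ref{sec:hard} derives the two lower bounds. Appendix~\ref{app:rigid} constructs rigid formulas.

\section{Preliminaries}\label{sec:prelim}

For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Hamming distance is $D_H$, and logarithms are natural. A distribution $P$ is a \emph{$\tau$-contamination} of $D$ if $P=(1-\tau)D+\tau Q$ for some distribution $Q$. An estimator reads its samples bit by bit, so its running time bounds both their number and their precision.

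ETH states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. We use the following consequence.

\begin{lemma}\label{lem:unique}
Assume ETH. For no $c>0$ is there a bounded-error algorithm that runs in time $\exp(O(M^{1-c}))$ and decides satisfiability of 3-CNFs with $M$ clauses and at most one satisfying assignment.
\end{lemma}
\begin{proof}
By sparsification~\cite{IPZ01}, 3-SAT with $M$ clauses has no $2^{o(M)}$-time algorithm. The Valiant--Vazirani reduction~\cite{VV86} adds a random pairwise independent hash constraint. It keeps unsatisfiable formulas unsatisfiable, and leaves exactly one solution of a satisfiable formula with probability $\Omega(1/M)$. A Toeplitz hash has circuits of size $M\,\mathrm{polylog}\,M$, and adding one variable per gate preserves the number of solutions. Running the supposed algorithm, with its error reduced, on $O(M)$ such formulas would take time $2^{o(M)}$.
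\end{proof}

For a 3-CNF $F$ and an assignment $a$, let $\viol(a)$ be the largest number of clauses violated by $a$ that are pairwise disjoint in their variables.

\begin{definition}[Rigidity]
A 3-CNF on $N$ variables is \emph{$\Lambda$-rigid} if either it has a satisfying assignment $a^*$ and $\viol(a)\ge D_H(a,a^*)/\Lambda$ for all $a$, or $\viol(a)\ge N/\Lambda$ for all $a$.
\end{definition}

\begin{proposition}[Proved in Appendix~\ref{app:rigid}]\label{prop:rigid}
Fix $\zeta>0$. For large $M$, a 3-CNF with $M$ clauses and at most one satisfying assignment can be transformed in polynomial time into an equisatisfiable $N^\zeta$-rigid 3-CNF on $N$ variables, where $M\le N\le M^{1+\zeta}$.
\end{proposition}

\begin{fact}[Gaussian Moments]\label{fact:gauss}
If $g$ is a standard Gaussian vector, $A$ is a matrix, and $k\ge1$ is an integer, then $\E\|Ag\|^{2k}\le(2k-1)!!\,\|A\|_F^{2k}$.
\end{fact}

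\begin{fact}[Marcinkiewicz--Zygmund]\label{fact:mz}
For $p\ge2$ there is $C_p$ such that i.i.d.\ variables $Z_1,\dots,Z_t$ satisfy $\|\frac1t\sum_bZ_b-\E Z_1\|_{L_p}\le C_p\|Z_1\|_{L_p}/\sqrt t$.
\end{fact}

\begin{fact}[Symmetric Subspace, see~\cite{Har13}]\label{fact:sym}
Let $u$ be a uniform unit vector in $\mathbb{C}^r$. The orthogonal projection onto the symmetric tensors in $(\mathbb{C}^r)^{\otimes m}$ equals $\Delta\cdot\E[u^{\otimes m}(u^{\otimes m})^*]$, where $\Delta=\binom{m+r-1}{m}\le(m+1)^r$.
\end{fact}

\section{Multiscale Sampler}\label{sec:sampler}

Fix an integer $p\ge2$ and $\gamma,\tau,\theta\in(0,\frac12]$. Put $B=(2p-1)!!$. Choose an integer $t$, and then an integer $\ell$, so large that
\begin{equation}\label{eq:constants}
\frac{20C_p}{\sqrt t}\le\gamma\theta,\qquad B^{-\ell}\le\frac\theta2,\qquad \frac{t\,(2/\pi)^{\ell/2}}{\sqrt\theta}\cdot\ell\log B\le\tau.
\end{equation}
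Set $R=2B^\ell$ and $\zeta=10^{-R-3}$. All of these are constants. Let $F$ be an $N^\zeta$-rigid 3-CNF on $N$ variables, and define
\[
K=\lceil N^{1-2\zeta}\rceil,\qquad j_1=\lceil N^{13\zeta}\rceil,\qquad j_{s+1}=j_s^9\quad(1\le s<R).
\]
We take $N$ large throughout, so that $\ell j_R\le N^{1/10}$. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $F$ and in all vectors under discussion.

\mypar{The Space.}
We read a pair $(i,b)\in[N]\times\{0,1\}$ as ``variable $i$ has value $b$.'' A list of pairs is \emph{legal} if it gives no variable two values and the resulting partial assignment falsifies no clause. Sublists of legal lists are legal. Let
\[
\cH=\{u\in\R^{[N]\times\{0,1\}}: u(i,0)+u(i,1)\text{ is the same for all }i\}.
\]
An assignment $a$ defines the unit vector $\psi_a\in\cH$ with $\psi_a(i,b)=N^{-1/2}\mathbf 1\{a_i=b\}$. The coordinates of a tensor in $\cH^{\otimes K}$ are indexed by lists of $K$ pairs. Our samples lie in
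\[
V=\{v\in\cH^{\otimes K}: v\text{ is symmetric and vanishes on every illegal list}\},
\]
which we identify with $\R^d$, $d\le(2N)^K$, through an orthonormal basis. If $F$ is satisfiable we write $\psi=\psi_{a^*}$ and $w=\psi^{\otimes K}$. Then $w$ is a unit vector in $V$.

\mypar{Probes.}
For a real or complex tensor $\phi$ of order $j\le K$ and $v\in\cH^{\otimes K}$, define the contraction $(\phi\cdot v)(y)=\sum_z\phi(z)v(z,y)$. It satisfies $\|\phi\cdot v\|\le\|\phi\|\|v\|$. A \emph{probe} $r=(s,g_1,\dots,g_\ell)$ consists of a uniform scale $s\in[R]$ and independent standard Gaussian vectors $g_i\in\cH^{\otimes j_s}$. It defines the quadratic form
\[
Z_r(v)=\|(g_1\otimes\dots\otimes g_\ell)\cdot v\|^2 .
\]
We call the $j_s$ factors contracted with $g_i$ the $i$-th \emph{block}. Integrating out the $g_i$ one at a time and using Fact~\ref{fact:gauss}, we obtain, for all $v\in\cH^{\otimes K}$ and all integers $k\ge1$,
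\begin{equation}\label{eq:crude}
\E[Z_r(v)\mid s]=\|v\|^2,\qquad \E[Z_r(v)^k\mid s]\le((2k-1)!!)^{\ell}\,\|v\|^{2k}.
\end{equation}

\subsection{Main Algorithm}

\begin{algorithm}[H]\caption{Multiscale Sampler}\label{alg:main}
\begin{algorithmic}[1]
\Require A 3-CNF $F$ with $V\ne\{0\}$. Constants $p,\gamma,\tau,\theta$.
\State Draw independent probes $r_1,\dots,r_t$.
\State Let $S$ be the symmetric operator on $V$ with $v^TSv=\theta\|v\|^2+\frac1t\sum_{b=1}^tZ_{r_b}(v)$.
\State \Return $x\sim\cN(0,S)$.
\end{algorithmic}
\end{algorithm}

Let $P$ be the law of the output. By~\eqref{eq:crude}, its covariance is $(1+\theta)\id$ whether or not $F$ is satisfiable.

\begin{thm}[Guarantees of the Multiscale Sampler]\label{thm:main}
Let $F$ be $N^\zeta$-rigid, with $N$ sufficiently large.
\begin{enumerate}
\item If $F$ is unsatisfiable, then $P$ is $(p,\gamma)$-near-Gaussian.
\item If $F$ is satisfiable, then $P$ is a $\tau$-contamination of a $(p,\gamma)$-near-Gaussian distribution $D$ with $\KL(P\|D)\le\tau$. The covariance $\Sigma$ of $D$ satisfies
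\[
\theta\id\preceq\Sigma\preceq\tfrac{1+\theta}{1-\tau}\id\qquad\text{and}\qquad w^T\Sigma w\le3\theta .
\]
\end{enumerate}
\end{thm}

\subsection{Moment Analysis}

The goal is a bound on $\E Z_r(v)^p$ that, unlike~\eqref{eq:crude}, does not grow with $\ell$ once a few probes are discarded. We first bound the correlation of $V$ with tensor powers, and then extend the bound to arbitrary tensors of low order. Next we show that the scales do not interfere with one another. These facts together control a single probe.

\subsubsection{Incorrect Tensor Powers Are Nearly Orthogonal to $V$}

Let $\cH_{\mathbb C}$ be the complex span of $\cH$. We allow complex vectors because Fact~\ref{fact:sym} requires them.

\begin{lemma}\label{lem:product}
Let $v\in V$ and $u\in\cH_{\mathbb C}$ be unit vectors, let $0<\eta\le1$, and let $1\le m\le K$. If $F$ is satisfiable, assume that $|\langle u,\psi\rangle|^2\le1-\eta$. Then, for an absolute constant $c_0>0$,
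\[
\|u^{\otimes m}\cdot v\|^2\le2\exp\left(-c_0\,\eta^2m^3/N^{2+2\zeta}\right).
\]
\end{lemma}
\begin{proof}
Write $\Lambda=N^\zeta$. Since $v(z,y)=0$ whenever $z$ is illegal, the left side is at most the probability that $m$ independent pairs drawn from the distribution $|u|^2$ form a legal list. Draw a $\mathrm{Poisson}(m/2)$ number of pairs instead. This number is at most $m$ with probability at least $\frac12$, so the change costs at most a factor $2$. Now each pair $(i,b)$ appears independently, with probability $1-\exp(-m|u(i,b)|^2/2)$.

Choose $a_i$ so that $|u(i,a_i)|\ge|u(i,1-a_i)|$, and let $\mu=\sum_i|u(i,1-a_i)|^2$.

\emph{Case 1: $\mu\ge\eta/(256\Lambda)$.} Put $y_i=m|u(i,1-a_i)|^2/2$. The probability that variable $i$ does not receive both values is at most
\[
1-(1-e^{-y_i})^2\le\exp(-c\min\{y_i,y_i^2\})
\]
for an absolute constant $c>0$. The $y_i$ sum to $m\mu/2$. Those that are at least $m\mu/(4N)$ contribute at least half of this sum, and $m\mu/(4N)\le1$. Hence $\sum_i\min\{y_i,y_i^2\}\ge m^2\mu^2/(16N)$. The claim follows by independence, since $m\le N$.

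\emph{Case 2: $\mu<\eta/(256\Lambda)$.} Let $\sigma$ be the common value of $u(i,0)+u(i,1)$. Then $\|u-\sigma\sqrt N\psi_a\|^2=2\mu$, so $1-|\langle u,\psi_a\rangle|^2\le2\mu$. After multiplying $u$ by a phase, we have $\|u-\psi_a\|^2\le4\mu$. If $F$ is satisfiable, then
\[
\sqrt\eta\le\|u-\psi\|\le2\sqrt\mu+\sqrt{2D_H(a,a^*)/N},
\]
which gives $D_H(a,a^*)\ge\eta N/8$. Whether or not $F$ is satisfiable, rigidity now yields $\viol(a)\ge\eta N/(8\Lambda)$.

At most $16\mu N\le\eta N/(16\Lambda)$ variables have $|u(i,a_i)|<1/(2\sqrt N)$. So at least $\eta N/(16\Lambda)$ disjoint violated clauses avoid these variables. For each such clause, the pairs $(i,a_i)$ for its variables all appear with probability at least $(m/(16N))^3$. These events are independent, and each makes the list illegal. This proves the claim.
\end{proof}

\subsubsection{No Far Tensor of Low Order Correlates with $V$}

Suppose $F$ is satisfiable. Any $\phi\in\cH^{\otimes j}$ has an orthogonal decomposition $\phi=\sum_{I\subseteq[j]}\phi_I$. Here $\phi_I$ is obtained by projecting the factors in $I$ onto $\psi^\perp$ and the other factors onto $\psi$. We call the elements of $I$ \emph{defects}.

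\begin{definition}[Far Tensors]
A tensor $\phi\in\cH^{\otimes j}$ is \emph{$\eta$-far} if $\phi_I=0$ whenever $|I|<2\eta j$. If $F$ is unsatisfiable, every tensor counts as $\eta$-far.
\end{definition}

\begin{lemma}\label{lem:mixed}
Let $N^{13\zeta}\le j\le N^{1/10}$ and $j^{-1/4}\le\eta\le1$. If $v\in V$ is a unit vector and $\phi\in\cH^{\otimes j}$ is $\eta$-far with $\|\phi\|\le1$, then $\|\phi\cdot v\|=o(1)$.
\end{lemma}
\begin{proof}
Fix a constant $\delta\in(0,1)$ and suppose that $\|\phi\cdot v\|^2\ge\delta$. We derive a contradiction for large $N$. Symmetrizing $\phi$ leaves $\phi\cdot v$ unchanged, keeps $\phi$ far, and does not increase its norm. So we may assume that $\phi$ is symmetric.

\emph{Step 1: passing to a small subspace.} View $\phi$ as a matrix whose rows are indexed by its first factor. Let $L\subseteq\cH$ be spanned by the left singular vectors with singular value at least $j^{-2}$, together with $\psi$ if $F$ is satisfiable. Then $\dim L\le j^4+1$. Let $\Pi$ be the projection onto $L$, and write
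\[
\phi-\Pi^{\otimes j}\phi=\sum_{i=1}^j\chi_i,\qquad\chi_i=\big(\Pi^{\otimes(i-1)}\otimes(\id-\Pi)\otimes\id^{\otimes(j-i)}\big)\phi .
\]
Fix $i$, and let $X$ be $\chi_i$ viewed as a matrix whose rows are indexed by factor $i$. Then $\|X\|_F\le1$ and $\|X\|_2\le j^{-2}$.

For $j\le b\le K$, let $T_b$ be the map on $\cH^{\otimes K}$ that contracts the row index of $X$ with factor $b$ and its column index with factors $1,\dots,j-1$. Since $v$ is symmetric, $\|T_bv\|=\|\chi_i\cdot v\|$ for every $b$. We have $\|T_bT_b^T\|_2\le1$. For $b\ne b'$, the map $T_bT_{b'}^T$ applies $XX^T$ to one factor and relabels that factor, so its norm is at most $j^{-4}$. Therefore
\[
(K-j+1)\|\chi_i\cdot v\|^2=\sum_b\|T_bv\|^2\le\big\|(T_bT_{b'}^T)_{b,b'}\big\|_2\le1+(K-j)j^{-4}.
\]
It follows that $\sum_i\|\chi_i\cdot v\|\le j\sqrt{2/K+j^{-4}}=o(1)$. Because $L$ contains $\psi$ in the satisfiable case, $\Pi^{\otimes j}\phi$ is still far. Replace $\phi$ by the normalization of $\Pi^{\otimes j}\phi$. We now have a far unit tensor $\phi\in L^{\otimes j}$ with $\|\phi\cdot v\|^2\ge\delta/2$.

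\emph{Step 2: taking many copies.} Form $G=\lfloor K/j\rfloor$ disjoint groups of $j$ consecutive factors. The $G$ projections that apply $\phi\phi^T$ to one group commute. The squared norms of the components of $v$ in their joint eigenspaces therefore define a random set $Y\subseteq[G]$, which records the projections with eigenvalue $1$. The law of $Y$ is invariant under permutations, and $\E|Y|\ge\delta G/2$. For $k=\lfloor\delta G/4\rfloor$, Jensen's inequality gives
\[
\|\phi^{\otimes k}\cdot v\|^2=\Pr[[k]\subseteq Y]=\E\frac{\binom{|Y|}{k}}{\binom Gk}\ge\E\left(\frac{(|Y|-k)_+}{G}\right)^k\ge(\delta/4)^k .
\]

\emph{Step 3: finding a tensor power.} Let $m=kj$, so that $\delta K/5\le m\le K$. Symmetrizing $\phi^{\otimes k}$ does not change its contraction with $v$. By Fact~\ref{fact:sym}, applied in the complex span of $L$,
\[
\phi^{\otimes k}\cdot v=\Delta\cdot\E_u\big[\langle u^{\otimes j},\phi\rangle^k\;u^{\otimes m}\cdot v\big].
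\]
Here $\log\Delta=O(j^4\log N)=o(k)$, since $j^5\le N^{1/2}$. So some unit vector $u\in\cH_{\mathbb C}$ satisfies
\[
|\langle u^{\otimes j},\phi\rangle|^{2k}\,\|u^{\otimes m}\cdot v\|^2\ge(\delta/8)^k .
\]
Both factors on the left are at most $1$. Hence
\begin{equation}\label{eq:both}
|\langle u^{\otimes j},\phi\rangle|^2\ge\delta/8\qquad\text{and}\qquad\|u^{\otimes m}\cdot v\|^2\ge(\delta/8)^k .
\end{equation}

\emph{Step 4: the contradiction.} Suppose first that $F$ is satisfiable and $|\langle u,\psi\rangle|^2>1-\eta$. Under the weights $\|(u^{\otimes j})_I\|^2$, the number of defects is binomial with success probability less than $\eta$. Since $\phi$ is far, the Chernoff bound gives $|\langle u^{\otimes j},\phi\rangle|^2\le e^{-\eta j/3}=o(1)$. This contradicts the first part of~\eqref{eq:both}.

Otherwise Lemma~\ref{lem:product} applies. Its exponent, divided by $k=m/j$, has magnitude
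\[
c_0\,\eta^2j\,(m/N)^2N^{-2\zeta}\ge c_0(\delta/5)^2j^{1/2}N^{-6\zeta}\ge c_0(\delta/5)^2N^{\zeta/2}.
\]
This tends to infinity, contradicting the second part of~\eqref{eq:both}.
\end{proof}

\subsubsection{The Scales Do Not Interfere}

Fix a unit vector $v\in V$ and a scale $s$, and put $\eta_s=j_s^{-1/4}$. If $F$ is satisfiable, we split $v=\sum_Iv_I$ into three orthogonal parts:
\begin{itemize}
\item $\vn^s$ collects the terms with no defect in any of the $\ell$ blocks;
\item $\vf^s$ collects the terms with at least $2\eta_sj_s$ defects in every block;
\item $\vm^s$ collects the remaining terms.
\end{itemize}
If $F$ is unsatisfiable, we set $\vf^s=v$ and $\vn^s=\vm^s=0$.

\begin{lemma}\label{lem:scales}
$\sum_{s=1}^R\|\vm^s\|^2\le1+o(1)$.
\end{lemma}
\begin{proof}
We may assume that $F$ is satisfiable. Draw $I\subseteq[K]$ with probability $\|v_I\|^2$, and let $\xi=|I|/K$. As $v$ is symmetric, $I$ is uniform given its size.

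Given $\xi\le j_s^{-2}$, the probability that some block contains a defect is at most $\ell/j_s=o(1)$. Given $\xi\ge4\eta_s$, the probability that some block contains fewer than $2\eta_sj_s$ defects is at most $\ell e^{-\eta_sj_s/2}=o(1)$, by the Chernoff bound for sampling without replacement. Thus
\[
\|\vm^s\|^2\le\Pr\big[j_s^{-2}<\xi<4j_s^{-1/4}\big]+o(1).
\]
The $R$ intervals are disjoint, because $4j_{s+1}^{-1/4}=4j_s^{-9/4}<j_s^{-2}$.
\end{proof}

\subsubsection{Good Probes Have Bounded Moments in Every Direction}

Call a probe \emph{bad} if $F$ is satisfiable and $Z_r(w)>\theta$, and \emph{good} otherwise. This classification does not depend on the direction $v$. Since $\sqrt{Z_r(w)}=\prod_i|\langle g_i,\psi^{\otimes j_s}\rangle|$ has mean $(2/\pi)^{\ell/2}$, Markov's inequality gives
\begin{equation}\label{eq:bad}
\nu:=\Pr[r\text{ is bad}]\le(2/\pi)^{\ell/2}/\sqrt\theta .
\end{equation}

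\begin{lemma}\label{lem:probe}
For large $N$, every unit vector $v\in V$ satisfies $\E[Z_r(v)^p\,\mathbf 1\{r\text{ is good}\}]\le10^p$.
\end{lemma}
\begin{proof}
Since $\sqrt{Z_r}$ is a seminorm, we can treat the three parts of $v$ separately, each taken at the scale $s$ of the probe.

\emph{The near part.} We have $\vn^s=\psi^{\otimes\ell j_s}\otimes y$ for some $y$ with $\|y\|\le1$. So $Z_r(\vn^s)\le Z_r(w)\le1$ for a good probe.

\emph{The middle part.} By~\eqref{eq:crude}, Lemma~\ref{lem:scales}, and the choice of $R$,
\[
\E Z_r(\vm^s)^p\le\frac{B^\ell}{R}\sum_{s=1}^R\|\vm^s\|^2\le1 .
\]

\emph{The far part.} Condition on $s$. For a nonempty set $J\subseteq[\ell]$ of blocks, define a positive semidefinite operator $\rho_J$ by letting $\phi^T\rho_J\phi$ be the squared norm of the contraction of $\phi$ with the blocks $J$ of $\vf^s$. Its trace is $\|\vf^s\|^2\le1$.

Let $\Gamma$ be the projection onto the $\eta_s$-far tensors in $\cH^{\otimes j_s}$. Then $\vf^s$ is obtained from $v$ by applying $\Gamma$ to every block. Omitting the projections on the blocks outside $J$ can only increase the norm of the contraction. By the symmetry of $v$, it follows that
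\[
\phi^T\rho_J\phi\le\|(\Gamma^{\otimes|J|}\phi)\cdot v\|^2 .
\]
The tensor $\Gamma^{\otimes|J|}\phi$ has order $|J|j_s$ and is $\eta_s$-far. Lemma~\ref{lem:mixed} therefore gives $\|\rho_J\|_F^2\le\|\rho_J\|_2=o(1)$.

Writing $g_ig_i^T=\id+(g_ig_i^T-\id)$ and expanding, we get
\[
Z_r(\vf^s)=\|\vf^s\|^2+\sum_{J\ne\emptyset}\Big\langle\rho_J,\bigotimes_{i\in J}(g_ig_i^T-\id)\Big\rangle .
\]
The terms of the sum are centered and uncorrelated. Viewed as a random vector, $g_ig_i^T-\id$ has covariance at most $2\id$. Hence the variance of $Z_r(\vf^s)$ is at most $\sum_J2^{|J|}\|\rho_J\|_F^2=o(1)$. Its mean is at most $1$, and its $2p$-th moment is bounded independently of $N$ by~\eqref{eq:crude}. So $\E Z_r(\vf^s)^p\le1+o(1)$.

Minkowski's inequality in $L_{2p}$ now bounds the expectation in the lemma by $(3+o(1))^{2p}\le10^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Change the law of a probe by multiplying the weight of bad probes by $\omega=B^{-\ell}$ and dividing by the normalizing constant $W=1-\nu+\omega\nu$. Let $\E'$ denote expectation under the new law, and let $D$ be the output law of Algorithm~\ref{alg:main} when its probes are drawn from it. If $F$ is unsatisfiable, then no probe is bad and $D=P$.

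\emph{Closeness.} By~\eqref{eq:constants} and~\eqref{eq:bad}, we have $t\nu\le t\nu\log(1/\omega)\le\tau$. In particular $W\ge\frac12$. The new probe law has density at most $1/W$ with respect to the old one, so $P\ge W^tD\ge(1-\tau)D$ as measures. Thus $P$ is a $\tau$-contamination of $D$. By data processing,
\[
\KL(P\|D)\le t\big(\log W+\nu\log(1/\omega)\big)\le\tau .
\]

\emph{Covariance.} We have $\Sigma=\E'S\succeq\theta\id$. The inequality $P\ge(1-\tau)D$ gives $(1-\tau)\Sigma\preceq(1+\theta)\id$. If $F$ is satisfiable, then
\[
w^T\Sigma w=\theta+\E'Z_r(w)\le2\theta+\frac\omega W\,\E Z_r(w)\le3\theta .
\]

\emph{Moments.} The distribution $D$ is a mixture of centered Gaussians, so it is symmetric. Fix a unit vector $v\in V$. By Lemma~\ref{lem:probe} and~\eqref{eq:crude},
\[
\E'Z_r(v)^p\le2\,(10^p+\omega B^\ell)\le20^p .
\]
Let $U=v^TSv$, which has mean $v^T\Sigma v\ge\theta$. Fact~\ref{fact:mz} and~\eqref{eq:constants} give $\|U-\E'U\|_{L_p}\le\gamma\theta$, so $\|U\|_{L_p}\le(1+\gamma)v^T\Sigma v$. Under $D$, the projection $\langle x,v\rangle$ is distributed as $g\sqrt U$ with $g\sim\cN(0,1)$ independent of $U$. For $2\le k\le p$, its $L_k$ norm is at most $\|g\|_{L_k}\|U\|_{L_p}^{1/2}$. This proves~\eqref{eq:near}.
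\end{proof}

\section{Hardness of Covariance Estimation}\label{sec:hard}

Fix an integer $p\ge2$, a number $\gamma\in(0,\frac12]$, and $\kappa\ge1$. Set $\theta=1/(1000\kappa)$. Let $\mathcal C$ be the class of $(p,\gamma)$-near-Gaussian distributions, in any dimension, with $\theta\id\preceq\Sigma\preceq2\id$. An estimator returns a symmetric matrix $A$, and its \emph{goal} is a fixed one of the following:
\[
\text{(i)}\quad A\preceq\Sigma\preceq\kappa A,\qquad\qquad\text{(ii)}\quad\|A-\Sigma\|_2\le0.49\,\|\Sigma\|_2 .
\]

\begin{thm}[Contaminated Samples]\label{thm:robust}
Assume ETH. For every $\tau>0$ there is $c=c(p,\gamma,\kappa,\tau)>0$ with the following property. No estimator running in time $O(\exp((\log d)^{1+c}))$ meets its goal with probability $\frac23$, for every $D\in\mathcal C$, given independent samples from an arbitrary $\tau$-contamination of $D$.
\end{thm}
\begin{proof}
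Decreasing $\tau$ only makes estimation easier, so assume $\tau\le10^{-3}$. Let $\zeta$ be as in Section~\ref{sec:sampler}, take $c=\zeta$, and suppose that such an estimator exists.

Given a 3-CNF with $M$ clauses and at most one solution, form the rigid formula $F$ of Proposition~\ref{prop:rigid} and compute $V$ by linear algebra. If $V=\{0\}$, answer ``unsatisfiable.'' Otherwise, run the estimator on samples from Algorithm~\ref{alg:main}. By Theorem~\ref{thm:main}, these samples come from a $\tau$-contamination of a member of $\mathcal C$. Its covariance is $(1+\theta)\id$ if $F$ is unsatisfiable. It has an eigenvalue at most $3\theta$ if $F$ is satisfiable.

When the estimator succeeds, $\lambda_{\min}(A)$ separates the two cases. Under goal~(i), it is at least $1/\kappa$ in the first case and at most $3\theta$ in the second. Under goal~(ii), it is at least $0.51$ in the first case and at most $3\theta+0.49\frac{1+\theta}{1-\tau}<0.5$ in the second.

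For large $M$ we have $K\log(2N)\le M^{1-\zeta}$, because $(1+\zeta)(1-2\zeta)<1-\zeta$. Computing $V$ and drawing a sample take time polynomial in $(2N)^K$ and in the number of bits requested. Finite precision is harmless: since $S\succeq\theta\id$, a small error in $S$ causes a small total variation error in the sample. The total time is $\exp(O(M^{(1-\zeta)(1+\zeta)}))$, which contradicts Lemma~\ref{lem:unique}.
\end{proof}

\begin{thm}[Uncorrupted Samples]\label{thm:clean}
Assume ETH, and fix a polynomial $n_0$ and a constant $C\ge1$. No estimator running in time $\mathrm{poly}(n,d)$ has the following guarantee: for every $D\in\mathcal C$ and every $\beta\in(0,\frac12)$, given $\beta$ and $n\ge n_0(d)+C\log(1/\beta)$ independent samples from $D$, it meets its goal with probability $1-\beta$.
\end{thm}
\begin{proof}
Use the preceding reduction with $\tau=1/(1000C)$, $n=\lceil2\max\{n_0(d),100C\}\rceil$, and $\beta=e^{-n/(2C)}$. Let $D$ be the distribution from Theorem~\ref{thm:main}, with $D=P$ if $F$ is unsatisfiable. Let $E$ be the event that the estimator misses its goal for the covariance of $D$. Under $D^{\otimes n}$, this event has probability at most $\beta$. Data processing for the indicator of $E$ gives
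\[
\Pr_{P^{\otimes n}}[E]\le\frac{n\,\KL(P\|D)+\log2}{\log(1/\beta)}\le2C\tau+\frac{2C\log2}{n}<\frac13 .
\]
So the estimator also succeeds on samples from $P$, and we reach the same contradiction.
\end{proof}

\appendix
\section{Rigid Formulas of Nearly Linear Size}\label{app:rigid}

In this appendix all lines, planes, and hyperplanes are axis-parallel. The integer $m\ge3$ is a constant, and implicit constants may depend on it.

\begin{fact}[Testing Tensor Codes, \cite{Vid15}, building on~\cite{BS06}]\label{fact:tensor}
For each $m\ge3$ there is $c_m>0$ with the following property. Let $\mathsf C$ be a linear code of length $q$ and relative distance at least $\frac12$, and let $f$ be a table on $[q]^m$ at relative distance $\delta$ from $\mathsf C^{\otimes m}$. Then the restriction of $f$ to a random hyperplane has expected relative distance at least $c_m\delta$ from $\mathsf C^{\otimes(m-1)}$.
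\end{fact}

Iterating this fact shows that $\Omega(\delta q^{m-2})$ planes carry a table outside $\mathsf C^{\otimes2}$. Each such plane contains a line that is not a codeword, and each line lies in $m-1$ planes. Consequently,
\begin{equation}\label{eq:lines}
\text{if at most $e$ lines are not codewords, then $f$ differs from a word of $\mathsf C^{\otimes m}$ in $O(q^2e)$ entries.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $F_0$ be the given formula. We may assume that every variable occurs and that every clause has exactly three literals, possibly repeated. Let $h=\lceil(3M)^{1/m}\rceil$, choose a prime $q\in[6h,12h]$, and let $H=\{0,\dots,h-1\}\subset\F_q$.

\mypar{Equations on a Grid.}
Place the $3M$ occurrences of literals in distinct cells of $H^m$. Let $\sigma$ be a permutation of $H^m$ that cycles the occurrences of each variable. Let $\sigma'$ cycle the three occurrences in each clause. Both fix the unused cells. Let $u$ be the indicator of the used cells. Let $b(\xi)\in\{0,1\}$ be the value that satisfies the literal in cell $\xi$, with $b=0$ on unused cells. The solutions of $F_0$ correspond bijectively to the tables $f:H^m\to\F_q$ satisfying
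\begin{equation}\label{eq:grid}
f\,(f-u)=0,\qquad f-f\circ\sigma=0,\qquad\prod_{i=0}^2\big(f\circ\sigma'^i-b\circ\sigma'^i\big)=0 .
\end{equation}

Every permutation of $H^m$ is a product of $2m-1$ permutations, each of which changes only one fixed coordinate. To see this, form the $h$-regular bipartite multigraph that joins the source and target lines in direction $1$, and split it into $h$ perfect matchings. Move each cell along its line to the layer given by its matching, route within the layers recursively, and then move along lines again.

We introduce a table for each step in the routing of $f\circ\sigma$, $f\circ\sigma'$, and $f\circ\sigma'^2$. A step from $f'$ to $f''$ that changes coordinate $i$ is expressed by
\begin{equation}\label{eq:route}
f''(\xi)-\sum_{y\in H}c_y(\xi)\,f'(\xi_1,\dots,\xi_{i-1},y,\xi_{i+1},\dots,\xi_m)=0,
\end{equation}
where the $c_y$ are known $0/1$ tables. We substitute the routed tables into~\eqref{eq:grid}. There are now $O(1)$ tables and $O(1)$ equations.

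\mypar{Line Checks.}
Extend every table, known or unknown, to a polynomial on $\F_q^m$ of degree less than $h$ in each variable. The left side of each equation becomes a polynomial of degree less than $3h$ in each variable, which must vanish on $H^m$. For each equation, add tables $G_0,\dots,G_m$ on $\F_q^m$, of degree less than $3h$ in each variable, subject to these identities:
\begin{itemize}
\item $G_0$ equals the left side of the equation;
\item for $1\le i\le m$, on each line in direction $i$, the table $G_i$ is the polynomial of degree less than $h$ that agrees with $G_{i-1}$ at the points with $\xi_i\in H$;
\item $G_m=0$.
\end{itemize}
The first two make $G_m$ the low-degree extension of $G_0|_{H^m}$, so the third holds exactly when the equation holds on $H^m$.

Each identity can be verified one line at a time, in a single direction. Introduce a \emph{check} for each identity and each line in its direction. Also introduce a check of the degree bound for each unknown table and each line. There are $O(q^{m-1})$ checks. Each reads $O(q)$ entries, and each entry is read by at least one and at most $O(1)$ checks. The settings that pass all checks correspond bijectively to the solutions of $F_0$.

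Suppose a setting of the tables fails at most $e$ checks. The Reed--Solomon codes involved have relative distance at least $\frac12$. By~\eqref{eq:lines}, we can therefore enforce all degree bounds by changing $O(q^2e)$ entries, and the corrected tables fail $O(q^2e)$ checks. If they fail any check, then the two sides of some identity differ by a nonzero polynomial of degree less than $q/2$ in each variable. Such a polynomial is nonzero on at least $(q/2)^m$ points, and hence on $\Omega(q^{m-1})$ lines. We conclude that
\begin{equation}\label{eq:dichotomy}
\text{either the setting is within $O(q^2e)$ entries of a solution, or $e=\Omega(q^{m-3})$.}
\end{equation}
There are $O(q^m)$ entries in all. So if $F_0$ is satisfiable, then in both cases the setting is within $O(q^3e)$ entries of the unique solution.

\mypar{Clauses.}
Encode field elements in binary. For large $q$, each check is computed by a circuit of fan-in two with at most $q^3$ gates, which also rejects invalid encodings. The formula $F$ has a variable for every table bit and every gate. Its clauses state that each gate is computed correctly and that each circuit accepts. Then $F$ and $F_0$ have the same number of solutions, and $M\le q^m\le N=O(q^{m+2})$.

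Let $a$ be any assignment, and let $e$ be the number of checks with a violated clause. Choose one violated clause from each of them. Every variable belongs to $O(1)$ checks, so $\viol(a)=\Omega(e)$. At most $O(qe)$ entries have invalid encodings. Reading those entries as $0$ gives a setting of the tables that fails at most $e$ checks.

If $F_0$ is unsatisfiable, then~\eqref{eq:dichotomy} gives $e=\Omega(q^{m-3})=\Omega(N/q^5)$. If it is satisfiable, then $a$ and $a^*$ differ on the encodings of $O(q^3e)$ entries. A gate variable can differ only if its check has a violated clause or reads one of these entries. Hence $D_H(a,a^*)=O(q^6e)$.

Thus $F$ is $O(q^6)$-rigid. Since $q=\Theta(M^{1/m})$, taking $m\ge7/\zeta$ makes $F$ an $N^\zeta$-rigid formula with $N\le M^{1+\zeta}$ for all large $M$.
\end{proof}

\end{document}
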